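# Limits of post-processing for optimal oblique classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact models for classification trees have many optimal solutions, and Alès, Huré and Lambert post-process the one returned by the solver to improve its test accuracy. We determine how far any such step can go for oblique splits. We study the worst-case expected test error for two classes, when $n$ independent data are labelled without noise by an unknown oblique tree of depth $\delta\ge2$ and no margin is assumed.

With at least two splits, at least three features and $n$ large, no method that keeps the number of splits improves the guarantee of an arbitrary optimal tree by more than an absolute constant factor. We then allow deeper trees. When the number of features is fixed and large enough in terms of $\delta$, there are two exact thresholds. Up to depth $2\delta$, the best error has order $(\ln n)/n$. From depth $2\delta+1$ to depth $3\delta-1$, its order lies strictly between $(\ln n)/n$ and $1/n$. Order $1/n$ is first reached at depth $3\delta$, by the known majority vote of three optimal trees. In terms of size, order $1/n$ is attainable if and only if $(8^\delta+4^\delta)/2$ leaves are allowed.

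**Keywords:** optimal classification trees, oblique splits, post-processing, sample complexity, lower bounds

## 1 Introduction

### 1.1 Related works

Optimal classification trees can be computed by mixed-integer programming [Bertsimas and Dunn, 2017]. The models of [Alès et al., 2023] do so for both axis-aligned and oblique splits. Their authors point out that a solver often returns splits that pass very close to the data. They therefore add a post-processing step, inspired by Support Vector Machines (SVM), which maximizes the margin of each split. We ask how much test accuracy can be gained by this step or by any replacement for it, and how much the tree must grow in exchange.

For a single split the answer is known. On noise-free data, an arbitrary separating hyperplane is guaranteed a test error of order $(\ln n)/n$ [Blumer et al., 1989], whereas the SVM hyperplane reaches the optimal order $1/n$ (see [Bousquet et al., 2020]).

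For a general class of finite VC dimension, order $1/n$ can be reached by a vote [Hanneke, 2016], following an idea of [Simon, 2015]. In expectation, three voters suffice [Aden-Ali et al., 2024]. A vote of three trees is again a tree, but it is three times as deep and so much less interpretable. Bounds for the optimal tree itself, with noise and axis-aligned splits, are given in [Xu et al., 2026]. They contain a factor $\ln n$.

The closest lower bounds are those of [Bousquet et al., 2020], which build on [Daniely and Shalev-Shwartz, 2014]. They show that the logarithm is unavoidable for methods that stay inside a class with arbitrarily large *hollow stars*. These are datasets that the class cannot fit, but can fit once any one label is changed. Such bounds do not cover methods that return a larger tree. To our knowledge, it was not known how much larger the tree has to be.

### 1.2 Our contribution

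All our results concern two classes, noise-free labels, oblique splits without a prescribed margin, and the worst-case expected test error.

1. For $s\ge2$ splits, $p\ge3$ features and $n$ at least a fixed power of $sp$, every method returning at most $s$ splits has error $\Omega(sp\ln n/n)$. Every such tree without training error already meets this bound.
2. For $\delta\ge2$ and $p$ large enough in terms of $\delta$, the factor $\ln n$ remains up to depth $2\delta$. A new way of combining three optimal trees reduces it at depth $2\delta+1$, for every $p$.
3. For $\delta\ge2$ and $p$ large enough in terms of $\delta$, order $1/n$ requires depth $3\delta$ and $(8^\delta+4^\delta)/2$ leaves. The vote of three trees matches both numbers exactly.

For instance, with enough features, learning a tree of depth 2 at the optimal rate requires depth 6 and 40 leaves.

Section 2 gives the setting and the main theorem. Section 3 treats methods that keep the number of splits. Sections 4 and 5 contain the upper and lower bounds for deeper trees, and Section 6 concludes.

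## 2 Preliminaries

### 2.1 Trees, rules and test error

A data point is a pair $(x,y)\in[0,1]^p\times\{-1,+1\}$. Each internal node of a tree sends $x$ to the left if $a^\top x<b$ and to the right otherwise, and each leaf carries a class. The test error of a tree $T$ under a distribution $P$ is $\mathrm{err}_P(T)=P(T(x)\ne y)$. We say that $T$ *realizes* $P$ if this error is zero.

A *rule* maps $n$ independent draws from $P$ to a tree. It may be randomized and may take any amount of time. For $\Delta\ge\delta$, let

$$R_n(\Delta)=\inf_{\text{rules}}\ \sup_P\ \mathbb E\,\mathrm{err}_P(\text{returned tree}),$$

where the rules return trees of depth at most $\Delta$, and $P$ ranges over the distributions realized by a tree of depth at most $\delta$. We define $R_n^{\mathrm{leaf}}(W)$ in the same way, for rules returning trees of any depth with at most $W$ leaves.

Solving an oblique model of [Alès et al., 2023], post-processing the solution and selecting on validation data is a rule, with the validation data counted in $n$. In our setting, optimal solutions of these models make no training error, provided that no minimal leaf size is imposed and that the penalty $\alpha$ and the tolerance $\mu$ are small enough.

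Throughout, $L=2^\delta$ and $[k]=\{1,\dots,k\}$.

**Theorem 1.** *For every $\delta\ge2$ there is $p_0(\delta)$ such that, for every fixed $p\ge p_0(\delta)$, the following holds as $n\to\infty$.*

1. *If $\delta\le\Delta\le2\delta$, then $R_n(\Delta)=\Theta(\ln n/n)$.*
2. *If $2\delta<\Delta<3\delta$, then $nR_n(\Delta)\to\infty$, and $R_n(\Delta)=O((\ln n)^{1-c}/n)$ for some $c=c(\delta,p)>0$.*
3. *If $\Delta\ge3\delta$, then $R_n(\Delta)=\Theta(1/n)$.*
4. *$R_n^{\mathrm{leaf}}(W)=O(1/n)$ if and only if $W\ge(L^3+L^2)/2$.*

*The implied constants depend on $\delta$ and $p$. The upper bounds hold for every $p$.*

Our hard distributions have finite support. We describe them in $\mathbb R^p$, since an invertible affine map sends the support into $[0,1]^p$ and preserves oblique trees. Unused features are set to zero.

### 2.2 Known bounds

We use three published results.

**(F1)** Half-spaces of $\mathbb R^p$ cut at most $(u+1)^{p+1}$ subsets from $u$ points [Sauer, 1972]. For a finite list $E$ of points and $0<\varepsilon<1$, there are $O_p(\varepsilon^{-(p+1)})$ half-spaces such that every half-space differs from one of them on at most $\varepsilon|E|$ points of $E$ [Haussler, 1995].

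**(F2)** Suppose that a class induces at most $\Pi$ labellings on any $2n$ points. The probability that one of its members has no training error and test error above $\varepsilon$ is at most $2\Pi\,2^{-\varepsilon n/2}$ [Blumer et al., 1989].

**(F3)** Let $P$ be realized in a class of VC dimension $d$, and fix a map that returns a member of the class without training error. The majority vote of its outputs on three independent samples of size $n$ has expected error $O(d/n)$ [Aden-Ali et al., 2024].

By (F1), trees with at most $s$ splits induce at most $8^{s+1}(2n+1)^{s(p+1)}$ labellings on $2n$ points. By (F2), any choice of such a tree without training error has expected test error

$$O(sp\ln n/n), \tag{1}$$

with an absolute constant.

### 2.3 Hiding a missing part of the support

In our lower bounds, a few points are deleted from a distribution, and a rule cannot tell which. Let $\Theta=\prod_{\ell=1}^J\{0,\dots,B_\ell-1\}$. A *prefix* is a non-empty initial segment of an element of $\Theta$.

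**Lemma 1.** *Let $Q$ be a distribution on a finite set. Let $U_\pi$ be pairwise disjoint sets indexed by the prefixes, with $Q(U_\pi)=\omega_\ell/n$ when $\pi$ has length $\ell$. Assume that $\sum_\ell\omega_\ell\le n/2$ and that $B_\ell\ge8e^{4\omega_\ell}$ for all $\ell$. Let $P_\theta$ be $Q$ conditioned on avoiding $U_\pi$ for every prefix $\pi$ of $\theta$. If $\theta$ is uniform in $\Theta$, no method guesses $\theta_1$ from $n$ draws of $P_\theta$ with probability above $1/2$.*

*Proof.* Let $\varphi_\theta$ be the density of $P_\theta^n$ with respect to $Q^n$. All expectations are under $Q^n$. Put $u_\ell=(\omega_1+\dots+\omega_\ell)/n$. If the longest common prefix of $\theta$ and $\theta'$ has length $\ell$, then

$$\mathbb E\,\varphi_\theta\varphi_{\theta'}=\left(\frac{1-2u_J+u_\ell}{(1-u_J)^2}\right)^n\le(1+4u_\ell)^n\le\frac{B_1\cdots B_\ell}{8^\ell}.$$

Let $\psi_i$ be the average of $\varphi_\theta$ over the $\theta$ with $\theta_1=i$. Two independent such elements share their first $\ell$ entries with probability $1/(B_2\cdots B_\ell)$. Hence $\mathbb E\,\psi_i^2\le B_1\sum_\ell8^{-\ell}\le B_1/7$. The probability of a correct guess is at most

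$$\frac1{B_1}\mathbb E\max_i\psi_i\le\frac1{B_1}\Big(\sum_i\mathbb E\,\psi_i^2\Big)^{1/2}\le\frac1{\sqrt7}.\qquad\square$$

## 3 Keeping the number of splits

We first show that the gain of the SVM disappears as soon as there are two splits. The proof places $\Omega(sp)$ hollow stars in one tree, each of them an odd cycle.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. Let $p\ge3$, $2\le s\le2^\delta-1$ and $n\ge(sp)^{1/c}$. Every rule returning trees with at most $s$ splits has expected error at least $c\,sp\ln n/n$ on some distribution realized by a tree with $s$ splits and depth at most $\delta$.*

*Proof.* Write a point as $(x_0,z)$, where $z$ lies in a product of $\lfloor(p-1)/2\rfloor$ planes. Let $m$ be the largest odd integer not exceeding $n^{1/4}$.

The *anchors* are the points $(h,0)$ for $h\in[s+1]$, with class $(-1)^h$. For each $h\le s$ with $h\equiv2\pmod4$ and each plane, we create a *star* of $m$ negative points $(h,z_i)$, $i\in\mathbb Z_m$. Here $z_i$ is the unit vector of angle $2\pi i/m$ in that plane. The number $G$ of stars satisfies $sp/20\le G\le sp$. Each star comes with positive *guards* of two kinds:

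- the midpoint of $(h,z_i)$ and $(h,z_{i+(m-1)/2})$, for each $i$;
- on each segment from $(h,z_i)$ to a negative anchor $(h',0)$ with $|h'-h|\ge3$, the point with $|x_0-h|=2$.

**A tree errs in every star.** Consider a tree with at most $s$ splits that is correct on all anchors and guards. Its leaves are convex and the anchors alternate along a line, so each leaf contains exactly one anchor.

By the guards of the second kind, a correctly classified star point lies in the leaf of anchor $h-1$ or in that of anchor $h+1$. By those of the first kind, points $i$ and $i+(m-1)/2$ cannot lie in the same negative leaf. These pairs form an odd cycle, so some point of each star is misclassified.

**Deleting one point per star is enough.** Choose the deleted points arbitrarily. Start from a balanced search tree on $x_0$ with thresholds $3/2,\dots,s+1/2$, whose leaves take the classes of the anchors.

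For each $h$ that carries stars, let $w_h$ have, in each plane, a unit component orthogonal to the deleted vector $z_i$. The remaining star points at $x_0=h$ satisfy $|w_h^\top z|\ge\sin(\pi/m)$, and the midpoints satisfy $|w_h^\top z|\le\sin(\pi/2m)$. Take $\gamma$ strictly between these two values, and replace the two splits $x_0<h\pm1/2$ by

$$x_0+\tfrac12w_h^\top z<h\pm\tfrac\gamma2 .$$

All our points have integer $x_0$ and $|w_h^\top z|\le1$, so the outcomes are unchanged when $x_0\ne h$. At $x_0=h$, the anchor and the midpoints stay in leaf $h$, and the remaining star points move to the leaves $h\pm1$. The tree is therefore correct on all remaining points.

**The distribution.** Put $\omega=\frac18\ln(m/8)$. Give mass $\omega/n$ to each star point and mass $G\omega/n$ to each anchor and guard. The total is at most $4G^2ms\omega/n$, which is below $1/2$ if $c$ is small enough. Add the remaining mass to an anchor. Then delete one uniformly chosen point of each star, independently, and renormalize.

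From the returned tree, guess that the deleted point of each star is its first misclassified point. Guess arbitrarily if the tree errs on an anchor or a guard. In both cases, the test error is at least $\omega/n$ times the number of wrong guesses.

Given the deletions in the other stars, Lemma 1 applies with $J=1$, $B_1=m$ and $\omega_1\le2\omega$. Each guess is thus wrong with probability at least $1/2$. The expected error, averaged over the deletions, is at least $G\omega/(2n)\ge c\,sp\ln n/n$. □

Proposition 1 matches (1). From now on we allow the tree to grow.

## 4 Combining three optimal trees

Fix a map `Solve` that returns a tree of depth $\delta$ without error on a given sample. We may assume that this tree is complete, with all left leaves negative and all right leaves positive. Indeed, we can add constant splits, and on a finite sample we can reverse any split.

### 4.1 The majority vote

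The first bound only requires counting the leaves of the vote in (F3).

**Proposition 2.** *For all $\delta$ and $p$, some rule has expected error $O(1/n)$ and returns trees of depth at most $3\delta$ with at most $(L^3+L^2)/2$ leaves.*

*Proof.* Apply `Solve` to three disjoint thirds of the sample. Evaluate the first two trees, and evaluate the third only if their predictions differ. Exactly half of the $L^2$ pairs of leaves have different classes, so the result has $L^2/2+L^3/2$ leaves. It computes the majority vote, and (F3) applies. □

### 4.2 Arbitration by a single split

We now use only one split of the third tree on each path. Given three outputs $T_0,T_1,T_2$ of `Solve`, the tree $\mathrm{Arb}(T_1,T_0,T_2)$ works as follows. It follows $T_1$ and $T_2$ together as long as their splits send $x$ in the same direction. At the first node where they disagree, it evaluates the split of $T_0$ at that node. It then follows, down to a leaf, whichever of $T_1$ and $T_2$ agrees with that split.

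A disagreement at the $i$-th node gives a path with $2i+1+(\delta-i)$ splits. The depth is therefore at most $2\delta+1$. Put

$$D=(L-1)(p+1),\qquad\Lambda=7(D+1)\ln(n+1),\qquad\varepsilon=\Lambda^{-1/(2D+2)}.$$

> **Algorithm 1:** `ArbitratedTraining`
>
> 1. Draw three independent lists of $\lfloor n/6\rfloor$ training indices, uniformly and with replacement.
> 2. Apply `Solve` to each list, obtaining $T_0,T_1,T_2$.
> 3. If $\mathrm{Arb}(T_1,T_0,T_2)$ misclassifies at most $3\varepsilon\Lambda$ training data, return it. Otherwise go to Step 1.

**Proposition 3.** *For all $\delta$ and $p$, and $n$ large enough, Algorithm 1 has expected error $O\big((\ln n)^{1-1/(2D+2)}/n\big)$.*

*Proof.* **1.** We first fix a training set that a tree of depth $\delta$ classifies perfectly, and bound from below the probability that one round succeeds.

Let $E(T)$ be the set of training indices misclassified by $T$. Let $\mathrm{Dis}(T,T')$ be the set of indices on which the splits of $T$ and $T'$ disagree at some node, whether or not the data point reaches that node. The errors of $\mathrm{Arb}(T_1,T_0,T_2)$ lie in

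$$\big(E(T_1)\cap E(T_2)\big)\cup\big(E(T_1)\cap\mathrm{Dis}(T_0,T_2)\big)\cup\big(E(T_2)\cap\mathrm{Dis}(T_0,T_1)\big). \tag{2}$$

For each $T$, apply (F1) at every node, with the list $E(T)$ and accuracy $\varepsilon/(2L)$. This gives a map $\chi_T$ from trees to $[K]$, where $K=O(\varepsilon^{-D})$, such that

$$\chi_T(T')=\chi_T(T'')\ \Longrightarrow\ |E(T)\cap\mathrm{Dis}(T',T'')|\le\varepsilon|E(T)|.$$

Call a round *aligned* if $\chi_{T_1}(T_0)=\chi_{T_1}(T_2)$ and $\chi_{T_2}(T_0)=\chi_{T_2}(T_1)$.

Draw $M=3\,(K^2)!$ independent trees $V_1,\dots,V_M$ as in the algorithm. Colour each pair $i<j$ by $(\chi_{V_i}(V_j),\chi_{V_j}(V_i))$. Every colouring of the pairs of $[M]$ with $K^2$ colours has a monochromatic triangle [Greenwood and Gleason, 1955]. If $i<k<j$ is such a triangle, then $(T_1,T_0,T_2)=(V_i,V_k,V_j)$ is aligned. A round is thus aligned with probability at least $M^{-3}$. Moreover,

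$$\ln M=O\big(\Lambda^{D/(D+1)}\ln\Lambda\big)=o(\varepsilon\Lambda). \tag{3}$$

A random list avoids a fixed set of $u$ indices with probability at most $e^{-u/7}$, and the list of $T_i$ avoids $E(T_i)$. By (F1),

$$\Pr\big(|E(T_i)|>\Lambda\big)\le(n+1)^De^{-\Lambda/7}=\frac1{n+1}.$$

As in [Simon, 2015], we repeat this argument inside $E(T_1)$. Given $T_1$ with $|E(T_1)|\le\Lambda$,

$$\Pr\big(|E(T_1)\cap E(T_2)|>\varepsilon\Lambda\big)\le(\Lambda+1)^De^{-\varepsilon\Lambda/7}.$$

By (3), these probabilities are $o(M^{-3})$. With probability at least $M^{-3}/2$, each of the three sets in (2) therefore has size at most $\varepsilon\Lambda$, and the round succeeds.

**2.** We now bound the test error by a change of measure, as in PAC-Bayes bounds for sample compression [Laviolette and Marchand, 2007].

Fix the three lists of indices. At least $n/2$ training data are not listed, and they are independent of the resulting tree. If the tree has test error above $\xi$, the number $X$ of its errors on these data satisfies

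$$\Pr(X\le3\varepsilon\Lambda)\le2^{3\varepsilon\Lambda}\,\mathbb E\,2^{-X}\le2^{3\varepsilon\Lambda}e^{-\xi n/4}.$$

By Part 1, the algorithm ends with a given successful triple of lists with probability at most $2M^3$ times the probability of drawing it in one round. Hence the returned tree satisfies

$$\Pr(\mathrm{err}_P>\xi)\le2M^3\,2^{3\varepsilon\Lambda}e^{-\xi n/4}.$$

Integrating the minimum of this bound and 1, and using (3), gives an expected error of $O(\varepsilon\Lambda/n)$. □

## 5 Lower bounds for deeper trees

We show that neither construction of Section 4 can be made shallower. Each data point encodes $\delta$ step functions of a variable that we call *time*, with values $\pm1$. The unknown tree multiplies their values at a hidden time. This product equals the class at all relevant times, except possibly in one short window.

The main step is to prove that, on well-chosen points, an arbitrary oblique split only reads one function at one time. We begin with the query problem to which this leads.

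### 5.1 A query problem on sign matrices

Consider pairs $(F,y)$ with $F\in\{\pm1\}^{\delta\times N}$ and $y\in\{\pm1\}$. The *product* of a column is the product of its entries. The pair is:

- *exact* if every column has product $y$;
- *faulty at $z$* if every column other than $z$ has product $y$;
- *simply faulty at $z$* if, in addition, the columns to the left of $z$ are all equal, and so are those to the right.

A *query tree* reads one entry of $F$ at each node and outputs a class. A path *completes* a column if it reads all its entries. A column is *full* if some path completes it.

**Lemma 2.** *Consider a query tree that outputs $y$ on every exact pair.*

*(a) If it also outputs $y$ on every pair that is simply faulty at a full column, its depth is at least $2\delta+1$.*

*(b) If it also outputs $y$ on every pair that is faulty at a full column, it has at least $(L^3+L^2)/2$ leaves.*

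*Proof.* We may assume that no path reads an entry twice. A column that a path does not complete can be given either product without changing that path.

**(a)** Suppose that the depth is at most $2\delta$, and follow the path on which all answers are $+1$. Its leaf outputs $+1$. The path completes some column $z$, since otherwise an exact pair of class $-1$ would follow it. Call a side of $z$ (left or right) *covered* if the path reads every row somewhere on that side.

*Case 1: no side is covered.* On each side, choose a row that is not read there and set it to $-1$ on that side. Set all other entries to $+1$. With $y=-1$, this pair is simply faulty at $z$ and follows the path, a contradiction.

*Case 2: a side is covered.* The path then makes exactly $2\delta$ queries: $\delta$ in column $z$, and one per row on the covered side. Change the last answer to $-1$, which leads to another leaf. Let $e$ and $f$ be the vectors of answers in column $z$ and on the covered side. Their products differ.

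The matrix with $e$ in column $z$ and $f$ in all other columns reaches this leaf. It is simply faulty at $z$, with class the product of $f$.

The product of $e$ also occurs as a class at this leaf. If the side queries all lie in one column $z'$, take the matrix with $f$ in column $z'$ and $e$ elsewhere. Otherwise $z$ is the only completed column, and an exact pair will do. The leaf must thus output both classes, a contradiction.

**(b)** Both classes reach a leaf whose path completes at most one column, or exactly two columns with different products. Hence every path completes two columns, and it completes a third if the first two have different products.

Answer the queries by fair coin tosses. The first two completed columns have equal products with probability $1/2$. The leaves where they are equal have depth at least $2\delta$, so there are at least $L^2/2$ of them. The other leaves have depth at least $3\delta$, so there are at least $L^3/2$ of them. □

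### 5.2 Encoding step functions as data

Fix $\delta\ge2$, and put $S=8^\delta$ and $q=S+3$. By Ramsey's theorem, there is $k$ such that every colouring of the 4-subsets of $[k]$ with $6^{S\delta}3^{(S\delta)^2}$ colours has a monochromatic set of size $\delta(q+1)+3$. Put

$$p_0=\delta k,\qquad N_0=S\delta k^2,\qquad\Gamma=N_0+2,\qquad J=2N_0^2,\qquad H=6k\Gamma .$$

These numbers depend only on $\delta$. The features are $x_{v,i}$ for $v\in[\delta]$ and $i\in[k]$, and those with the same $v$ form *block* $v$. Given integers $B_1,\dots,B_J\ge8$, to be chosen later, put

$$\rho_0=1,\qquad\rho_\ell=\frac{\rho_{\ell-1}}{10B_\ell},\qquad\eta=\frac{\rho_J}2,\qquad\lambda=5^{1/\eta}.$$

A *pattern* consists of:

- a class $y$ and an integer $g\in[2,\Gamma]$;
- breakpoints $-g=\tau_1\le\dots\le\tau_q=g$;
- vectors $\sigma_0,\dots,\sigma_q\in\{\pm1\}^\delta$, with $\sigma_0=\sigma_q=(1,\dots,1)$.

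Set $\tau_0=-\infty$ and $\tau_{q+1}=+\infty$. *Piece* $r$ is the possibly empty interval $(\tau_r,\tau_{r+1})$, and it carries the vector $\sigma_r$. We use the following patterns.

- An *exact* pattern has all its breakpoints in $\rho_J\mathbb Z$, and every bounded piece carries a vector of product $y$.
- A pattern *of level* $\ell\in[J]$ has a distinguished piece of the form $(\nu\rho_\ell,(\nu+4)\rho_\ell)$ with $\nu\in\mathbb Z$, called its *window*. Every other bounded piece carries a vector of product $y$, and the other breakpoints lie in $\rho_{\ell-1}\mathbb Z$.
- A pattern of level $\ell$ is *simple* if these other breakpoints all equal $\pm g$.

A *frame* specifies, for each block $v$, a set $I_v\subseteq[k]$ of size $q+1$ and a shift $h_v\in\{0,H,\dots,S\delta H\}$. A pattern and a frame define a data point of class $y$. If $I_v=\{i_0<\dots<i_q\}$, then

$$x_{v,i_r}=\sigma_{r,v}\,\lambda^{\,h_v-\sum_{r'=1}^r(i_{r'}-i_{r'-1})\tau_{r'}}, \tag{4}$$

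and $x_{v,i}=0$ for $i\notin I_v$. The sum in the exponent has absolute value at most $k\Gamma$. A point is called exact, simple or of level $\ell$ according to its pattern.

Given non-zero coefficients $a_1,\dots,a_k$, define their *times* by

$$c_{ij}=\frac{\log_\lambda|a_j|-\log_\lambda|a_i|}{j-i}\qquad(i<j).$$

The next lemma is the dominant-monomial principle of tropical geometry (see [Viro, 2001]).

**Lemma 3.** *Suppose that all the times $c_{ij}$ with $i<j$ in $I_v$ lie in piece $r$, at distance at least $\eta$ from its ends. Then $\sum_ia_ix_{v,i}$ has the sign of $a_{i_r}\sigma_{r,v}$, and its absolute value is at least half that of its largest term.*

*Proof.* Let $i=i_{r'-1}$ and $j=i_{r'}$. By (4),

$$\frac{|a_jx_{v,j}|}{|a_ix_{v,i}|}=\lambda^{(j-i)(c_{ij}-\tau_{r'})}.$$

This ratio is at least $5$ if $r'\le r$, and at most $1/5$ if $r'>r$. The term of index $i_r$ is therefore the largest in absolute value, and the others add up to at most $2\sum_{u\ge1}5^{-u}=1/2$ times its absolute value. □

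### 5.3 From oblique splits to queries

Ramsey's theorem is a standard way of forcing an algorithm into a canonical behaviour [Moran et al., 1985]. We use it to choose a frame in which two splits that act on different blocks read either at separate times or at essentially the same time.

**Lemma 4.** *(a) Every oblique tree of depth at most $2\delta$ misclassifies an exact or a simple point.*

*(b) Every oblique tree with fewer than $(L^3+L^2)/2$ leaves misclassifies an exact point or a point of some level.*

*Proof.* In both cases the tree has at most $S$ splits. There are finitely many points, so we can perturb the splits without changing any path: first decrease each right-hand side slightly, then move all coefficients. We may thus assume that each split $u$ has non-zero coefficients $a^u_{v,i}$ and a non-zero right-hand side $b^u$. Let $c^{u,v}_{ij}$ be the times of its coefficients in block $v$. The set $C$ of all these times has at most $N_0$ elements.

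**Choice of a scale.** Choose an integer $g\in[2,\Gamma]$ such that $\pm g$ are at distance at least $1/2$ from $C$. This is possible because each time excludes at most one of the $N_0+1$ candidates.

The $N_0^2$ intervals $(\rho_\ell,10\rho_{\ell-1})$, for $\ell=2,4,\dots,J$, are disjoint. One of them contains no distance between two elements of $C$, and we fix that $\ell$. Then $C$ splits into *clusters* of diameter at most $\rho_\ell$, at mutual distance at least $10\rho_{\ell-1}$.

**Choice of the sets $I_v$.** Colour each 4-subset $i<j<i'<j'$ of $[k]$ by recording the following, for all splits $u,u'$ and all blocks $v,v'$:

- the sign of $a^u_{v,i}$;
- whether $c^{u,v}_{ij}$ lies below $-g$, between $-g$ and $g$, or above $g$;
- whether the cluster of $c^{u,v}_{ij}$ precedes, equals or follows that of $c^{u',v'}_{i'j'}$.

Take a monochromatic set of size $\delta(q+1)+3$ and discard its last three elements. Cut the rest into consecutive sets $I_1<\dots<I_\delta$ of size $q+1$.

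Let $Z_{u,v}$ be the convex hull of the clusters that contain a time $c^{u,v}_{ij}$ with $i<j$ in $I_v$. The colouring gives three properties:

1. The sign of $a^u_{v,i}$ is the same for all $i\in I_v$.
2. $Z_{u,v}$ contains neither $-g$ nor $g$.
3. If $v\ne v'$, then $Z_{u,v}$ and $Z_{u',v'}$ are either disjoint or both equal to the hull of one cluster.

For the third property, let $v<v'$. Any pair from $I_v$ and any pair from $I_{v'}$ form a 4-subset in this order. All the comparisons between the corresponding clusters therefore have the same outcome.

**Choice of the shifts.** Put $m_{u,0}=\log_\lambda|b^u|$, $h_0=0$ and $m_{u,v}=\max_{i\in I_v}\log_\lambda|a^u_{v,i}|$. Choose $h_1,\dots,h_\delta$ in turn so that, for each split $u$, the numbers $m_{u,v}+h_v$ with $0\le v\le\delta$ differ pairwise by at least $H/2$. Each pair formed by a split and an earlier index excludes at most one multiple of $H$, so one of the $S\delta+1$ candidates remains. The frame is now fixed.

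Let $v(u)$ be the index maximizing $m_{u,v}+h_v$, where $b^u$ is regarded as the only term of block $0$. For any pattern, the logarithm of the largest absolute term of block $v$ is within $k\Gamma$ of $m_{u,v}+h_v$. Hence the largest term of block $v(u)$ exceeds each term outside that block by a factor of at least $\lambda^{k\Gamma}>2k$. There are at most $k$ such non-zero terms.

If $v(u)=0$, the outcome of $u$ is therefore the same for all patterns. Otherwise, whenever Lemma 3 applies to block $v(u)$, the sign that it gives decides the outcome.

We consider only patterns with the chosen $g$. If $Z_{u,v(u)}$ lies outside $[-g,g]$, Lemma 3 applies with $r=0$ or $r=q$, and the outcome is again constant. Call the remaining splits *live*.

**The query tree.** Call the connected components of the union of the intervals $Z_{u,v(u)}$, over the live splits $u$, the *sites*. Number them $1,\dots,N$ from left to right, so that $N\le S$. Distinct sites are at distance at least $10\rho_{\ell-1}$ from each other, and at least $1/2$ from $\pm g$. Let $z(u)$ be the site of a live split $u$.

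Say that a pattern *represents* $F\in\{\pm1\}^{\delta\times N}$ if each site $z$ lies in a piece carrying column $z$ of $F$, at distance at least $\eta$ from the ends of that piece. By Lemma 3 and Property 1, the outcome of a live split $u$ on such a pattern is the entry $F_{v(u),z(u)}$, up to a fixed sign. On these patterns, the oblique tree thus acts as a query tree.

The site of a full column is the hull of one cluster. Indeed, since $\delta\ge2$, it contains two intersecting intervals from different blocks. By Property 3, both equal the hull of one cluster. Any other interval that meets this hull differs in block from one of the two, so it equals the hull as well.

**Representing the pairs.** Let $(F,y)$ be exact. Between each two consecutive sites, place a breakpoint of $\rho_{\ell-1}\mathbb Z$ at distance at least $4\rho_{\ell-1}$ from both. Give each piece the column of the site that it contains. Here and below, we repeat the breakpoint $-g$ as needed, and bounded pieces without a site receive any vector of product $y$. This is an exact pattern that represents $F$.

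Let $(F,y)$ be faulty at a full column $z$. Site $z$ has length at most $\rho_\ell$, so it lies in $[(\nu+1)\rho_\ell,(\nu+3)\rho_\ell]$ for some integer $\nu$. Add the breakpoints $\nu\rho_\ell$ and $(\nu+4)\rho_\ell$ to those above. This gives a pattern of level $\ell$ that represents $F$, with at most $N+3\le q$ distinct breakpoints.

If the pair is simply faulty, the breakpoints between sites can be omitted, and the pattern is simple.

If statement (a) or (b) failed, the query tree would contradict the corresponding part of Lemma 2. □

### 5.4 The hard distributions

It remains to give every point a mass well above $1/n$ while keeping the time hidden. The number of points per window determines how large this mass can be. That number is bounded for simple points, and it depends only on the coarser scales in general.

**Proposition 4.** *If $\delta\ge2$ and $p\ge p_0$, then $R_n(2\delta)=\Omega(\ln n/n)$, and $nR_n^{\mathrm{leaf}}(W)\to\infty$ for every $W<(L^3+L^2)/2$.*

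*Proof.* For the first claim, let $U$ consist of the exact and the simple points. For the second, let it consist of the exact points and the points of all levels. We distinguish points that have different patterns or frames, which can only help a rule.

**The hidden time.** To a prefix $\pi$ of length $\ell$, associate the *cell* $[t_\pi,t_\pi+\rho_\ell]$, where $t_\pi=10\sum_{i\le\ell}\pi_i\rho_i$. The cells lie in $[0,1]$, and the cell of a prefix contains those of its extensions. Distinct cells of level $\ell$ are at distance at least $9\rho_\ell$, so a window of level $\ell$ meets at most one of them.

Let $U_\pi$ be the set of points of $U$ of level $\ell$ whose window meets the cell of $\pi$. These sets are pairwise disjoint.

For $\theta\in\Theta$, let $t$ be the midpoint of its cell, and put

$$T_\theta(x)=\prod_{v=1}^\delta\operatorname{sign}\Big(\sum_{i=1}^k\lambda^{it}x_{v,i}\Big).$$

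This is an oblique tree of depth $\delta$. All the times of the coefficients $\lambda^{it}$ equal $t$, which is at distance at least $\eta$ from every breakpoint. By Lemma 3, $T_\theta$ outputs the product of the vector carried by the piece containing $t$. It is therefore correct on every point of $U$ outside the sets $U_\pi$ with $\pi$ a prefix of $\theta$.

**The masses.** A cell meets a bounded number of windows of its level, and the numbers of frames, of vectors and of values of $g$ depend only on $\delta$. Hence there is an integer $K=K(\delta)$ such that $|U_\pi|\le K_\ell$ for all prefixes of length $\ell$, where

$$K_\ell=K\ \text{ for the first claim},\qquad K_\ell=K\rho_{\ell-1}^{-q}\ \text{ for the second}.$$

Add copies of a fixed exact point to $U$ and to the sets $U_\pi$, so that $|U_\pi|=K_\ell$. Let $A>0$, and suppose that

$$B_\ell\ge8e^{4AK_\ell}\ \text{ for all }\ell,\qquad n\ge2A|U|. \tag{5}$$

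Let $Q$ give mass $A/n$ to each point of $U$, and the remaining mass to one more copy of an exact point. Lemma 1 applies with $\omega_\ell=AK_\ell$, and $P_\theta$ is realized by $T_\theta$.

By Lemma 4, the returned tree misclassifies a point of $U$. Take the first such point. If it lies in some $U_\pi$, guess $\theta_1=\pi_1$, and otherwise guess arbitrarily. When the guess is wrong, this point has not been deleted, and the test error is at least $A/n$. By Lemma 1, the expected error is at least $A/(2n)$ for some $\theta$.

**First claim.** Take every $B_\ell$ equal to $B=\lceil8e^{4AK}\rceil$. Then $|U|=O\big((10B)^{Jq}\big)$. Conditions (5) hold for large $n$ with $A=c\ln n$, where $c>0$ depends only on $\delta$.

**Second claim.** Fix any $A$. Since $K_\ell$ depends only on $B_1,\dots,B_{\ell-1}$, we can choose $B_1,\dots,B_J$ in turn to satisfy the first condition of (5). The set $U$ does not depend on $n$, so the second condition holds for large $n$. Thus $\liminf_n nR_n^{\mathrm{leaf}}(W)\ge A/2$ for every $A$. □

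We can now assemble the main result.

*Proof of Theorem 1.* The upper bounds follow from (1) and from Propositions 2 and 3. Proposition 4 gives the lower bounds in Items 1 and 4. It also gives the one in Item 2, since a tree of depth less than $3\delta$ has at most $L^3/2$ leaves.

For the lower bound in Item 3, take two points, one of which has mass $1/(n+1)$ and a uniformly random class. This point is absent from the sample with probability at least $1/e$, so the expected error is at least $1/(2e(n+1))$. □

## 6 Conclusion

For two classes and noise-free data, we determined how far the post-processing of an optimal oblique tree can improve its worst-case test error. With at least two splits, at least three features and enough data, a method that keeps the number of splits gains at most a constant factor. With enough features, a better order in $n$ first appears at depth $2\delta+1$, and the optimal order first appears at depth $3\delta$. In this setting the optimal rate has an exact cost in interpretability: $L$ leaves must become $(L^3+L^2)/2$.

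These are worst-case statements on distributions with very small margins, and they do not rule out useful gains on particular datasets. The number $p_0(\delta)$ comes from Ramsey's theorem and is very large, so the thresholds may be lower when there are few features. We also leave open the exact order of the error between depths $2\delta+1$ and $3\delta-1$.
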